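# Convergence and nonconvergence of stigmergic learning by chemotactic cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cells that produce and degrade their own attractant can use it as a shared estimate of where to go. Kato and Kobayashi modeled this process as distributed reinforcement learning and stated a convergence theorem, argued through two-timescale stochastic approximation. In this study, we show that the theorem is false as stated: on an explicit graph, its hypotheses hold while the agent density fails to converge. We then give an elementary proof of a corrected theorem, which assumes weak cue diffusion. The proof multiplies two scalar error bounds and uses no limiting differential equation. It needs no confinement assumption, time-scale separation, square-summability of step sizes, or bound on motility. For arbitrary diffusion, it still gives a positive lower bound on the density and an error bound on the learned cue.

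## I. Introduction

A chemical field that cells both follow and modify can serve as the memory of a population. Kato and Kobayashi [1] identified such a field with a value function learned jointly by the cells. Their one theorem, Theorem 1 in Appendix D of Ref. [1], asserts that a deterministic version of their linear-linear (lin-lin) model converges to a fixed point.

Their argument studies a fast and a slow differential equation and then invokes Borkar's two-timescale theorem [2]. Angiuli *et al.* [3] took the same route for mean-field Q-learning. The work closest to ours in method is that of An *et al.* [4], who controlled the density and value errors by one Lyapunov function for all ratios of fixed learning rates. They assume a uniform Doeblin condition, and their value update is not weighted by the density. A sequel to Ref. [1] extends the model to density-dependent rewards and examines pattern selection numerically [5].

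Two problems remain for the lin-lin model. The first is that learning stops where there are no agents. Ref. [1] excludes this by an assumption that, as its authors note, cannot be verified in advance. The second is the feedback between density and cue. Ref. [1] seeks to control it by making the agents slow, but slowing an oscillation does not remove it.

We solve the first problem by an induction on sets of vertices. The second is a real obstruction: **the original statement is false, so it has no proof at full strength** (Theorem 2). We prove instead the claim by which Ref. [1] introduces it, namely convergence for sufficiently small diffusion and motility. Only the diffusion needs to be small, and the threshold is explicit (Theorem 1).

Several ingredients are known. Multiplying two error gains is the small-gain principle [6]. The contraction in Lemma 2 appears in Ref. [1], following Ref. [2], and we reprove it. Our spectral gap bound is a crude path argument [7]. The counterexample uses a fast activator and a slow inhibitor, as in Ref. [8]. Transferring a low-dimensional oscillation to a mean-field system is also the strategy of Ref. [9], for a different model. Beyond calculus and linear algebra, we use only the Banach and Brouwer fixed-point theorems.

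## II. Model

### A. Coupled dynamics of agents and cue

Let $\mathcal G$ be a connected graph with vertex set $\mathcal S$, $n=|\mathcal S|\ge2$, maximum degree $d$, and Laplacian $(LZ)(s)=\sum_{s'\sim s}(Z(s)-Z(s'))$. Fix a reward $r\ge0$, a stochastic matrix $p$, constants $\beta>0$ and $\gamma\in(0,1)$, a motility $\varepsilon>0$, and a diffusion coefficient $D'\ge0$. For a cue $Z\in\mathbb R^{\mathcal S}$ and a probability vector $\mu$, set

$$
\begin{aligned}
\mathcal B[Z](s)&=\beta r(s)+\log\sum_{s'}p(s'|s)e^{\gamma Z(s')},\\
\mathcal T[Z,\mu](s)&=\mu(s)\big(\mathcal B[Z](s)-Z(s)\big)-D'(LZ)(s).
\end{aligned}
$$

Agents jump from $s$ to a neighbor $s'$ at rate

$$
A[Z](s'|s)=\frac{\varepsilon}{\deg s}\,e^{\gamma(Z(s')-Z(s))}.
$$

The other off-diagonal entries of $A[Z]$ vanish, and its columns sum to zero. The dynamics is

$$
\mu_{t+1}=\mu_t+\rho_tA[Z_t]\mu_t,\qquad Z_{t+1}=Z_t+\alpha_t\mathcal T[Z_t,\mu_t],\tag{1}
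$$

with positive step sizes. A *trajectory* is a solution of Eq. (1) in which every $\mu_t$ is a probability vector, as in Ref. [1].

The recursion displayed in Ref. [1] contains misprints, so we have written it with the operators used in its proofs. We have also absorbed the fixed time unit $\Delta t$ into the step sizes. There, $\varepsilon$ is written $\varepsilon^p$, and $p$ is the lazy walk that gives rise to $A$:

$$
p(s|s)=1-\varepsilon\Delta t,\qquad p(s'|s)=\varepsilon\Delta t/\deg s\quad(s'\sim s).\tag{2}
$$

We write $\|\cdot\|$ for the maximum norm, $\operatorname{osc}Z=\max Z-\min Z$, and

$$
\mathcal K=\Big[\frac{\beta r_{\min}}{1-\gamma},\frac{\beta r_{\max}}{1-\gamma}\Big]^{\mathcal S},\qquad w=\frac{\beta(r_{\max}-r_{\min})}{1-\gamma}.
$$

The optimal cue $Z^*$ is the fixed point of $\mathcal B$. For positive $\mu$, the equilibrated cue $Z^*[\mu]$ is the zero of $\mathcal T[\cdot,\mu]$. Both exist, are unique, and lie in $\mathcal K$ (Appendix A).

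### B. Hypotheses of the original theorem

Theorem 1 of Ref. [1] asserts convergence to a fixed point $(\mu^*,Z^*[\mu^*])$ under three hypotheses.

**(H0)** $\sum\alpha_t=\sum\rho_t=\infty$, $\sum(\alpha_t^2+\rho_t^2)<\infty$, and $\rho_t/\alpha_t\to0$.

**(H1)** For some $\delta\in(0,1)$, the solution of the slow equation $\dot\mu=A[Z^*[\mu]]\mu$ remains in

$$
\tilde\Delta_\delta=\{\mu:\ \delta\le\mu(s)\le1-D'd\ \text{ for all }s\}.
$$

**(H2)** With $M=\beta\gamma r_{\max}/(1-\gamma)$ and $m=\beta\gamma r_{\min}/(1-\gamma)$,

$$
2n\varepsilon\left(e^{2M}+\frac{(1-\gamma)\delta+2D'd}{\gamma(1-\gamma)^2\delta^2}\,\frac{M^2}{e^{m}}\right)<1.
$$

We read (H1) as referring to the solution issued from $\mu_0$, at times $t\ge0$ (printed there as $t\le0$).

## III. Convergence analysis

### A. Convergence under weak diffusion

**Theorem 1.** *Let $p$ and $\varepsilon$ be arbitrary. Suppose that $\alpha_t,\rho_t\to0$ and $\sum\alpha_t=\sum\rho_t=\infty$. For a trajectory, put $\delta_\infty=\liminf_t\min_s\mu_t(s)$.*

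*(i) For every $D'\ge0$,*

$$
\delta_\infty\ge\delta_0:=(1+de^{2\gamma w})^{-(n-1)},\qquad
\limsup_t\|Z_t-Z^*\|\le\frac{D'dw}{(1-\gamma)\delta_\infty}.
$$

*If also $\rho_t/\alpha_t\to0$, then $Z_t-Z^*[\mu_t]\to0$.*

*(ii) The trajectory converges to a fixed point $(\mu^*,Z^*[\mu^*])$ whenever*

$$
D'(nd)^3\,w\,e^{5\gamma w}<(1-\gamma)\delta_\infty.\tag{3}
$$

*If Eq. (3) holds with $\delta_0$ in place of $\delta_\infty$, the fixed point is unique and attracts every trajectory.*

The proof is in Appendix A. With $\delta_0$, the condition involves only the model parameters and can be checked beforehand. Part (i) also preserves the main consequence drawn in Ref. [1]: the learned cue is within $O(D')$ of the optimum. This holds whether or not the trajectory converges.

### B. Nonconvergence under the original hypotheses

**Theorem 2.** *For every $\Delta t>0$, there are a graph, parameters with $p$ given by Eq. (2), step sizes, and an initial state with $Z_0\in\mathcal K$, such that (H0)–(H2) hold and $\mu_t$ does not converge. Moreover, all iterates $\mu_t$ lie in $\tilde\Delta_\delta$, and every solution of the slow equation with positive initial data eventually stays in $\tilde\Delta_\delta$.*

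The proof is in Appendix B. The decisive gap in Ref. [1] is its Proposition 4, which infers a globally stable equilibrium from the slow vector field having Lipschitz constant below one. Every Lipschitz field, including a rotation, has this property after time is rescaled. Decreasing $\varepsilon$ to meet (H2) is essentially such a rescaling. In Eq. (3), by contrast, $\varepsilon$ has canceled.

## IV. Summary and Discussion

For the lin-lin model, the lower bound on the density is a consequence of the dynamics, and weak diffusion gives global convergence. Slow motility cannot replace weak diffusion. Here weakness is relative to the other parameters: in our counterexample $D'$ is tiny, but $D'/(1-\gamma)$ is large.

Three limitations remain. The constants in Eq. (3) are not optimized, and $\delta_0$ is exponentially small in $n$. We do not treat the stronger variant of (H1) in which the whole polytope $\tilde\Delta_\delta$ must be forward invariant. Finally, like the original theorem, our results do not cover the log-exp model or finite stochastic populations.

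## Appendix A. Proof of the convergence theorem

### a. Two elementary lemmas

**Lemma 1.** *Suppose $u_{t+1}\le(1-\theta_t)u_t+\theta_tv_t$ and $\theta_t\in[0,1]$ for large $t$, with $\sum\theta_t=\infty$. Then $\limsup u_t\le\limsup v_t$. The reversed recursion gives $\liminf u_t\ge\liminf v_t$.*

*Proof.* If $c>\limsup v_t$, then $(u_{t+1}-c)_+\le(1-\theta_t)(u_t-c)_+$ for large $t$. Hence $(u_t-c)_+\to0$. Changing signs gives the second claim. ∎

**Lemma 2.** *Let $0<\alpha\le\bar\alpha:=1/(1+D'd)$. The map $\Phi[Z]=Z+\alpha\mathcal T[Z,\mu]$ has Lipschitz constant at most $1-\alpha(1-\gamma)\min\mu$. It maps every cube $[z_-,z_+]^{\mathcal S}\supseteq\mathcal K$ into itself.*

*Proof.* The Jacobian of $\mathcal B$ is $\gamma$ times a stochastic matrix. Thus the Jacobian of $\Phi$ has nonnegative entries and row sums $1-\alpha(1-\gamma)\mu(s)$. This gives the Lipschitz bound and shows that $\Phi$ preserves order. On a constant cue $z$, the operator $\mathcal T$ equals $\mu(s)(\beta r(s)-(1-\gamma)z)$. This is nonnegative for $z=z_-$ and nonpositive for $z=z_+$. ∎

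By Banach's theorem, $Z^*[\mu]$ exists, is unique, and lies in $\mathcal K$ for positive $\mu$. The case $D'=0$ gives the same for $Z^*$. For all $Y$ and $Z$, Lemma 2 also yields

$$
\|\Phi[Z]-Y\|\le\big(1-\alpha(1-\gamma)\min\mu\big)\|Z-Y\|+\alpha\|\mathcal T[Y,\mu]\|.\tag{A1}
$$

### b. Boundedness of the dynamics

**Proposition 1.** *Under the assumptions of Theorem 1, $\delta_\infty\ge\delta_0$ and $\operatorname{dist}(Z_t,\mathcal K)\to0$.*

*Proof.* Suppose $\gamma\operatorname{osc}Z\le W$. Each jump rate along an edge is then at least $k_-=\varepsilon e^{-W}/d$, and each total exit rate is at most $k_+=\varepsilon e^{W}$. Given a nonempty $U\subsetneq\mathcal S$, form $U'$ by adding a vertex $s\notin U$ adjacent to $U$. Then

$$
(A[Z]\mu)(U)\ge k_-\mu(s)-k_+\mu(U)=k\big(q\,\mu(U')-\mu(U)\big),\tag{A2}
$$

where $k=k_-+k_+$ and $q=(1+de^{2W})^{-1}$.

Since $\alpha_t\le\bar\alpha$ eventually, Lemma 2 shows that $Z_t$ is bounded. Take any $W>\gamma\limsup\operatorname{osc}Z_t$. Lemma 1 and Eq. (A2) give $\liminf\mu_t(U)\ge q\liminf\mu_t(U')$. Descending from $\mu_t(\mathcal S)=1$, we obtain $\delta_\infty\ge q^{n-1}>0$.

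By Lemma 2, each late step multiplies $\operatorname{dist}(Z_t,\mathcal K)$ by at most $1-\alpha_t(1-\gamma)\delta_\infty/2$. This distance therefore tends to zero, and we may let $W\downarrow\gamma w$. ∎

Applying Lemma 1 to Eq. (A1), we now have, for every fixed $Y$,

$$
\limsup_t\|Z_t-Y\|\le\frac{\limsup_t\|\mathcal T[Y,\mu_t]\|}{(1-\gamma)\delta_\infty}.\tag{A3}
$$

### c. Proof of Theorem 1(ii)

*A fixed point.* For $Z\in\mathcal K$, let $\pi[Z]$ be the probability vector proportional to $\deg(s)e^{2\gamma Z(s)}$. The flux $c_{ss'}=\pi[Z](s)A[Z](s'|s)$ along an edge is symmetric in $s$ and $s'$, so $A[Z]\pi[Z]=0$. Moreover,

$$
\pi[Z](s)\ge\kappa:=\frac{e^{-2\gamma w}}{nd},\qquad c_{ss'}\ge\varepsilon\kappa .
$$

By Lemma 2, $Z\mapsto Z+\bar\alpha\mathcal T[Z,\pi[Z]]$ is a continuous map of the cube $\mathcal K$ into itself. Brouwer's theorem gives a fixed point $\hat Z$. With $\mu^*=\pi[\hat Z]$, the pair $(\mu^*,\hat Z)$ is fixed by Eq. (1), and $\hat Z=Z^*[\mu^*]$.

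Use the inner product $\langle\nu,\nu'\rangle_*=\sum_s\nu(s)\nu'(s)/\mu^*(s)$, and set

$$
\nu_t=\mu_t-\mu^*,\qquad \bar\nu=\limsup\|\nu_t\|_*,\qquad \bar z=\limsup\|Z_t-\hat Z\|.
$$

Both upper limits are finite.

*The cue error.* Since $\mathcal T[\hat Z,\mu^*]=0$,

$$
\mathcal T[\hat Z,\mu_t](s)=\frac{\nu_t(s)}{\mu^*(s)}\,D'(L\hat Z)(s).
$$

Here $|\nu_t(s)|/\mu^*(s)\le\kappa^{-1/2}\|\nu_t\|_*$ and $\|L\hat Z\|\le dw$. Equation (A3) gives

$$
\bar z\le\frac{D'dw\,\kappa^{-1/2}}{(1-\gamma)\delta_\infty}\,\bar\nu.\tag{A4}
$$

*The density error.* By symmetry of the fluxes, $\hat A=A[\hat Z]$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$. Let $\nu$ have sum zero and put $f=\nu/\mu^*$. Then $\|\nu\|_*^2$ is the variance of $f$ under $\mu^*$. Cauchy–Schwarz along a shortest path between the extrema of $f$ gives

$$
\|\nu\|_*^2\le\frac{(\operatorname{osc}f)^2}{4}
\le\frac{n}{4\varepsilon\kappa}\sum_{\text{edges }ss'}c_{ss'}\big(f(s)-f(s')\big)^2
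=-\frac{\langle\nu,\hat A\nu\rangle_*}{\lambda},
$$

where $\lambda=4\varepsilon\kappa/n$. For large $t$, the operator $I+\rho_t\hat A$ on vectors of sum zero thus has spectrum in $[0,1-\lambda\rho_t]$.

For $Z\in\mathcal K$, the mean value theorem bounds each absolute column sum of $A[Z]-\hat A$ by $4\varepsilon e^{\gamma w}\|Z-\hat Z\|$. By Proposition 1, the same holds for $Z_t$ up to $o(1)$. Since

$$
\nu_{t+1}=(I+\rho_t\hat A)\nu_t+\rho_t(A[Z_t]-\hat A)\mu_t
$$

and $\|\cdot\|_*\le\kappa^{-1/2}\|\cdot\|_1$, we find

$$
\|\nu_{t+1}\|_*\le(1-\lambda\rho_t)\|\nu_t\|_*+\rho_t\big(4\varepsilon e^{\gamma w}\kappa^{-1/2}\|Z_t-\hat Z\|+o(1)\big).
$$

Lemma 1 gives

$$
\bar\nu\le ne^{\gamma w}\kappa^{-3/2}\,\bar z.\tag{A5}
$$

*Conclusion.* Equation (3) says exactly that the coefficients in Eqs. (A4) and (A5) have product less than one. Hence $\bar z=\bar\nu=0$. If Eq. (3) holds with $\delta_0$, this applies to every trajectory. It applies in particular to the constant ones, which proves uniqueness. ∎

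### d. Proof of Theorem 1(i)

The density bound is Proposition 1. The cue bound is Eq. (A3) with $Y=Z^*$, because $\mathcal T[Z^*,\mu]=-D'LZ^*$.

For the last claim, put $Z=Z^*[\mu]$ in Eq. (A1):

$$
\|Z^*[\mu]-Y\|\le\frac{\|\mathcal T[Y,\mu]\|}{(1-\gamma)\min\mu}.\tag{A6}
$$

For $Y=Z^*[\mu']$ we have $\mathcal T[Y,\mu]=(\mu-\mu')(\mathcal B[Y]-Y)$. Hence $Z^*[\cdot]$ is Lipschitz on $\{\min\mu\ge\delta\}$ for each $\delta>0$. While the trajectory is in this set and $\alpha_t\le\bar\alpha$, the error $E_t=\|Z_t-Z^*[\mu_t]\|$ therefore satisfies

$$
E_{t+1}\le\big(1-(1-\gamma)\delta\alpha_t\big)E_t+C\rho_t.\tag{A7}
$$

The constant $C$ depends only on the model, on $\delta$, and on a bound for $\|Z_t\|$. Take $\delta=\delta_0/2$ and apply Lemma 1. ∎

## Appendix B. Construction of the counterexample

We first exhibit a planar field whose Euler scheme fails to converge even under small errors. We then realize this field on a graph.

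### a. A planar field with a repelling equilibrium

Let $x=(x_1,x_3)$ range over the triangle $x_1,x_2,x_3\ge0$, where $x_2=3-x_1-x_3$. Put $h=\frac12\log8$, so that $1.03<h<1.04$. Define

$$
H(x;a,b)=\Big(\frac{x_2e^{a}}{16}-\frac{x_1e^{-a}}{2^{16}},\ \ \frac{x_2e^{b}}{8}-x_3e^{-b}\Big),
$$

$$
F(x)=H\big(x;\,-2hx_1(3-x_1),\ hx_1x_3\big).\tag{B1}
$$

Let $\Omega$ be the part of the triangle where $x_1\le3/2$.

**Lemma 3.** *The first component of $F$ is negative on the side $x_1=3/2$ of $\Omega$. The only zero of $F$ in $\Omega$ is $(1,1)$, and both eigenvalues of the Jacobian there have positive real part.*

*Proof.* Put $y=(x_1-1)(2-x_1)/2$. The two components of $F$ are positive multiples of

$$
x_2-x_1e^{8hy}\qquad\text{and}\qquad x_2e^{2h(x_1x_3-1)}-x_3 .
$$

Both vanish at $(1,1)$. At $x_1=3/2$ we have $y>0$ and $x_2\le x_1$, which proves the first claim.

At a zero, all $x_i$ are positive, since otherwise all would vanish. With $\sigma=(x_3-x_2)/(x_3+x_2)$ and $\ell=\log\frac{2x_1}{3-x_1}$, the equation $F=0$ becomes

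$$
\log(1-\sigma)=8hy+\ell,\qquad \operatorname{artanh}\sigma-h\sigma=hy(1+\sigma).\tag{B2}
$$

If $\sigma=0$, then $y=0$ and $x=(1,1)$. Suppose $\sigma\ne0$. In $\Omega$, both $y$ and $\ell$ have the sign of $x_1-1$. By the first equation, $y$ and $\sigma$ then have opposite signs. Divide the second equation by $\sigma$ and use $(\operatorname{artanh}\sigma)/\sigma\ge1+\sigma^2/3$:

$$
\frac{\sigma^2}{3}+h(1+\sigma)\frac{|y|}{|\sigma|}\le h-1<0.04 .
$$

This gives, in turn, $|\sigma|<0.35$, $|y|<|\sigma|/16$, and $|x_1-1|\le4|y|<0.1$. For $|x_1-1|\le0.1$,

$$
0<\frac{d\ell}{dy}=\frac{6}{x_1(3-x_1)(3-2x_1)}\le\frac{6}{1.89\cdot0.8}<4 .
$$

The first equation of (B2) now yields $|\log(1-\sigma)|\le(8h+4)|y|<0.77|\sigma|$. This contradicts $|\log(1-\sigma)|\ge|\sigma|-\sigma^2/2>0.82|\sigma|$.

Finally, the Jacobian at $(1,1)$ is

$$
J=\begin{pmatrix}2^{-10}&0\\0&8^{-1/2}\end{pmatrix}
\begin{pmatrix}-2-4h&-1\\2h-1&2h-2\end{pmatrix}.
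$$

Its trace exceeds $0.06/3-6.16/1024>0$. The determinant of the second factor exceeds $1.06-6.16\cdot0.08>0$. ∎

**Proposition 2.** *There are $\zeta>0$ and an interior point $x^{(0)}$ of $\Omega$ with the following property. No sequence in the triangle that starts at $x^{(0)}$ and satisfies*

$$
x^{(t+1)}=x^{(t)}+\tau_t\big(F(x^{(t)})+\xi_t\big),\qquad 0<\tau_t\le\zeta,\quad|\xi_t|\le\zeta,\quad\sum\tau_t=\infty,
$$

*converges.*

*Proof.* Write $v=x-(1,1)$ and $Q(x)=\int_0^\infty|e^{-uJ}v|^2\,du$. By Lemma 3, $Q$ is a positive definite quadratic form in $v$, and $\nabla Q\cdot F=|v|^2+O(|v|^3)$. Choose $c>0$ so that $\{Q\le2c\}$ is interior to $\Omega$ and $\nabla Q\cdot F>0$ on $\{c\le Q\le2c\}$. Choose also a closed strip of $\Omega$ along $x_1=3/2$ on which the first component of $F$ is negative. By compactness, both inequalities persist for $F+\xi$ when $|\xi|\le\zeta$ and $\zeta$ is small.

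A step from $\{c\le Q\le2c\}$ cannot decrease $Q$, by convexity. A step from the strip decreases $x_1$. For small $\zeta$, no step is long enough to jump across either region. Thus a sequence starting in the compact set $\mathcal R=\Omega\cap\{Q\ge c\}$ stays there. Take $x^{(0)}$ in its interior.

By Lemma 3, we may also require $\zeta<\min_{\mathcal R}|F|$. Suppose the sequence had a limit $x^\infty$. For large $t$, the number $F(x^\infty)\cdot x^{(t)}$ would grow at each step by at least a fixed positive multiple of $\tau_t$. This is impossible because $\sum\tau_t=\infty$. ∎

### b. Proof of Theorem 2

*The graph.* Let $N=2^{16}$ and $\mathcal S=\{1,2,3\}\times\mathbb Z/N\mathbb Z$. Join

- all pairs of vertices in layer 1;
- $(1,j)$ to $(2,j)$;
- $(2,j)$ to $(2,j')$ when $j-j'\in\{\pm1,\dots,\pm6,N/2\}$;
- $(3,j)$ to $(2,j)$ and $(2,j+1)$.

The graph is connected, with $n=3N$. The degrees in the three layers are $N$, $16$ and $2$.

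Equation (1) preserves states that are constant on layers. For such a state, write $\mu=x_i/n$ and $Z=Z_i$ on layer $i$. Flows within a layer cancel, so the density update is

$$
x\mapsto x+\varepsilon\rho_t\,H\big(x;\ \gamma(Z_1-Z_2),\ \gamma(Z_3-Z_2)\big).\tag{B3}
$$

Also $(LZ)_1=Z_1-Z_2$, $(LZ)_3=2(Z_3-Z_2)$, and $\sum_i(LZ)_i=0$.

*The parameters.* For $\eta\in(0,1)$, set

$$
q=(1+Ne^{12h/\eta})^{-1},\qquad\delta=q^{n-1}/2,
$$

$$
\beta=1,\qquad\gamma=1-\delta\eta,\qquad D'=\delta/n,\qquad r=\delta R,\quad R=(0,6h,6h).
$$

Then $\mathcal K=[0,6h/\eta]^{\mathcal S}$. Since $D'd=\delta/3$, every probability vector with $\min\mu\ge\delta$ lies in $\tilde\Delta_\delta$.

Let $\mu_0$ correspond to the point $x^{(0)}$ of Proposition 2, and let $Z_0=Z^*[\mu_0]$. This cue is constant on layers because the contraction of Lemma 2 preserves such cues. Take

$$
\alpha_t=(t+t_0)^{-2/3},\qquad\rho_t=(t+t_0)^{-1},
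$$

which satisfy (H0). We will choose $\eta$ small, then $\varepsilon$ small, and then $t_0$ large.

*The remaining hypotheses.* For fixed $\eta$, the left side of (H2) is a constant times $\varepsilon$. Thus (H2) holds for small $\varepsilon$.

For small $\eta$ we have $q\le\min\mu_0$, so $\mu_0$ satisfies

$$
\mu(U)\ge q^{\,n-|U|}\quad\text{for all nonempty }U\subseteq\mathcal S.\tag{B4}
$$

Equation (A2) holds with this $q$ for every $Z\in\mathcal K$, on taking $W=6h/\eta$. For large $t_0$ we have $k\rho_t\le1$ and $\alpha_t\le\bar\alpha$. Equation (A2) and Lemma 2 then show that each step preserves both Eq. (B4) and $Z\in\mathcal K$. In particular, $\min\mu_t\ge2\delta$ for all $t$.

The slow field is locally Lipschitz on positive vectors, by Eq. (A6), and satisfies $\dot\mu(s)\ge-k_+\mu(s)$. Its positive solutions therefore exist for all $t\ge0$. They obey

$$
\dot\mu(U)\ge k\big(q\mu(U')-\mu(U)\big).
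$$

Downward induction on $|U|$ shows that the solution from $\mu_0$ retains Eq. (B4), which proves (H1). For any other positive initial state, the same induction gives $\liminf\min\mu\ge2\delta$.

*Reduction to the planar field.* For positive $x_1,x_2,x_3$, let $Y$ be the equilibrated cue when $p$ is replaced by the identity matrix. It lies in $\mathcal K$, is constant on layers, and solves

$$
(LY)_i=x_i(R_i-\eta Y_i).\tag{B5}
$$

Since $0\le\eta Y_i\le6h$, the right side is at most $18h$ in absolute value. The differences $Y_i-Y_j$ are thus bounded uniformly in $x$ and $\eta$. Summing Eq. (B5) gives $\sum_ix_i\eta Y_i=6h(3-x_1)$, and hence $\eta Y_i=2h(3-x_1)+O(\eta)$ for each $i$. Substituting back, we obtain, uniformly in $x$,

$$
\gamma(Y_1-Y_2)=-2hx_1(3-x_1)+O(\eta),\qquad
\gamma(Y_3-Y_2)=hx_1x_3+O(\eta).\tag{B6}
$$

The leading terms are the arguments of $H$ in Eq. (B1).

Now fix $\eta$. As $\varepsilon\to0$, the operator $\mathcal B[Z]$ tends to $r+\gamma Z$ uniformly on $\mathcal K$. By Eq. (A6), $Z^*[\mu]-Y\to0$ uniformly over layer-constant $\mu$ with $\min\mu\ge\delta$.

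Finally, fix $\varepsilon$. Since $E_0=0$, induction in Eq. (A7) gives

$$
\sup_t\|Z_t-Z^*[\mu_t]\|\le\frac{C}{(1-\gamma)\delta}\sup_t\frac{\rho_t}{\alpha_t}
=\frac{C\,t_0^{-1/3}}{(1-\gamma)\delta},
$$

where $C$ does not depend on $t_0$.

Choosing $\eta$, $\varepsilon$ and $t_0$ in this order therefore makes the arguments of $H$ in Eq. (B3) as close as we wish to those in Eq. (B1), uniformly in $t$. Since $H$ is uniformly continuous on bounded sets, we can arrange that Eq. (B3) is the recursion of Proposition 2, with $\tau_t=\varepsilon\rho_t\le\zeta$ and $|\xi_t|\le\zeta$. Hence $\mu_t$ does not converge. ∎

## References

[1] M. Kato and T. J. Kobayashi, Optimality theory of stigmergic collective information processing by chemotactic cells, arXiv:2407.15298.

[2] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint* (Cambridge University Press, 2008).

[3] A. Angiuli, J.-P. Fouque, M. Laurière, and M. Zhang, Convergence of multi-scale reinforcement Q-learning algorithms for mean field game and control problems, arXiv:2312.06659.

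[4] J. An, J. Lu, Y. Wu, and Y. Xiang, Why does the two-timescale Q-learning converge to different mean field solutions? A unified convergence analysis, arXiv:2404.04357.

[5] M. Kato and T. J. Kobayashi, Chemotactic aggregation as cue-mediated adaptation toward Nash equilibrium in a spatial patterning game, arXiv:2611.24705.

[6] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Trans. Autom. Control **11**, 228 (1966).

[7] P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains, Ann. Appl. Probab. **1**, 36 (1991).

[8] R. FitzHugh, Impulses and physiological states in theoretical models of nerve membrane, Biophys. J. **1**, 445 (1961).

[9] J.-C. Mourrat and L. Pillaud-Vivien, Oscillating solutions to the mean-field Langevin descent-ascent flow, arXiv:2604.11134.
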